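\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\Ha}{\mathcal H}
\newcommand{\Ro}{\mathcal R}
\newcommand{\No}{\mathcal N}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\epsilon}
\newcommand{\Nrg}{N_{\mathrm{rg}}}
\newcommand{\Nmc}{N_{\mathrm{mc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\title[A quasi-polynomial algorithm for HJB equations]{From a Frobenius bound
on the controlled covariance to a quasi-polynomial probabilistic algorithm
for solving Hamilton-Jacobi-Bellman equations}
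\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Akian and Fodjo (2017) obtained a monotone probabilistic discretization of
fully nonlinear Hamilton-Jacobi-Bellman equations when the controlled part of
the covariance has bounded trace relative to the simulated diffusion. This
removed the smallness constraint of Fahim, Touzi and Warin, but left open the
cost of solving such equations in high dimension.
We consider problems with finitely many controls, bounded Lipschitz data,
a drift of Euclidean norm at most $\kappa$, and covariance matrices that are
bounded below by $I/\kappa$ and lie within Frobenius distance $\kappa$ of the
identity. This covers the trace condition when one diffusion with constant
coefficients is simulated. For every fixed $\kappa$, however large, we
construct a randomized algorithm which computes the value at a point with mean
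error $\eps$ in $\exp(C_\kappa\log^5\Lambda)$ operations, where $\Lambda$
bounds the dimension, $1/\eps$, the number of controls and the Lipschitz
constants. No smoothness of the solution is assumed. The algorithm replaces
the distant future by a few polynomial rewards, found by regression along the
uncontrolled diffusion. Uniform ellipticity alone does not allow such a bound.
The constant $C_\kappa$ is very large, so the result is a theoretical one.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-int}

Let $\M$ be a finite set of controls. We study the diffusion on $\R^d$
\[
d\xi_s=f^{\mu_s}(s,\xi_s)\,ds+\sigma^{\mu_s}(s,\xi_s)\,dW_s\enspace,
\]
driven by a $d$-dimensional Brownian motion $W$ and by a progressively
measurable process $\mu$ with values in $\M$. The horizon is normalized to
$1$, and the value function is
\[
v(t,x)=\sup_\mu\E\Big[\int_t^1\ell^{\mu_s}(s,\xi_s)\,ds+\psi(\xi_1)\Bigm|
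\xi_t=x\Big]\enspace .
\]
With $a^m=\sigma^m(\sigma^m)\tp$ and
\[
\Ha(t,x,p,\Gamma)=\max_{m\in\M}\Big\{\frac12\tr(a^m(t,x)\Gamma)
+f^m(t,x)\cdot p+\ell^m(t,x)\Big\}\enspace,
\]
it is the viscosity solution of the Hamilton-Jacobi-Bellman equation
\begin{equation}\label{HJB}
-\frac{\partial v}{\partial t}-\Ha(t,x,Dv,D^2v)=0,\qquad v(1,\cdot)=\psi\enspace .
\end{equation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius
norm and $\leq$ for the Loewner order. For $\kappa\geq1$, let $\A_\kappa$ be
the set of symmetric matrices $a$ such that $a\geq I/\kappa$ and
$\|a-I\|_F\leq\kappa$. Our assumptions are the following.
\begin{itemize}
\item[(A1)] The data are Borel, and $a^m\in\A_\kappa$, $|f^m|\leq\kappa$,
$|\ell^m|\leq1$, $|\psi|\leq 1$ everywhere.
\item[(A2)] The maps $f^m,\sigma^m,\ell^m,\psi$ are $\Lambda$-Lipschitz in
$(t,x)$, with the Frobenius norm for $\sigma^m$.
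\end{itemize}

In~\cite{FTW}, Fahim, Touzi and Warin discretized~\eqref{HJB} along one
uncontrolled diffusion. Their scheme is monotone when the controlled part of
the covariance has trace at most $2$, relative to that diffusion.
In~\cite{AF17}, Akian and Fodjo replaced this critical value by an arbitrary
bound, and in~\cite{AF18} they estimated the time discretization error. When
the uncontrolled diffusion has constant coefficients and is common to all
controls, their conditions on the dynamics imply those of (A1), see
Section~\ref{sec-comp}. The purpose of these schemes is to reach high
dimensions. However, the cost of the probabilistic max-plus algorithm
of~\cite{AF16,AF17} is bounded in terms of a sample size, and the sample size
needed for a given precision is not estimated there. For max-plus bases with a
fixed Hessian, Gaubert, McEneaney and Qu~\cite{GMQ} showed that of the order
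of $\eps^{-d/2}$ functions are needed in general.

Other methods give guarantees in related situations. The nested simulation of
Kearns, Mansour and Ng~\cite{KMN} is insensitive to $d$, but exponential in
the number of time steps. Multilevel Picard methods have polynomial cost for
semilinear equations~\cite{HJKNW,HJK,RLP}, in which the covariance is not
controlled, and for discrete time problems with a fixed discount
factor~\cite{BJKK}. To treat a controlled covariance by a Picard iteration
around the heat equation, one needs a smallness condition of Cordes type, as
in~\cite{SS}. For large $\kappa$, the published bounds that we know of under
(A1) and (A2) are exponential in $d$ or in a power of $1/\eps$.

Here, we show that no smallness condition is needed to avoid exponential cost.
Under (A1) and (A2), with $\Lambda\geq\max(2,d,\#\M,1/\eps)$, a randomized
algorithm computes $v(0,x)$ with mean error $\eps$ in
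\begin{equation}\label{cost}
\exp(C_\kappa\log^5\Lambda)
\end{equation}
operations, where $C_\kappa$ depends only on $\kappa$
(Theorem~\ref{th-main}). An operation is an arithmetic operation, a square
root or a comparison of real numbers, the draw of a normal variable, or an
evaluation of the data. The directions in which the control acts may depend on
the time, the state and the control.

The idea is to stop the problem near the middle of the horizon. The resulting
error solves a linear equation with measurable coefficients. We show that,
after a short time, this error is approximated within a quarter of its initial
size by an expectation along the \emph{uncontrolled} diffusion, which is in
turn close to a polynomial of low degree. Adding this polynomial to the
stopped problem, as an artificial reward, halves the error. Logarithmically
many corrections thus reduce the problem to problems with a horizon shorter by
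a constant factor, and we proceed recursively. The value function itself is
never approximated by a polynomial.

Several ingredients come from earlier work. Repeating an approximation of
fixed relative precision over nested domains is the way Bebendorf and
Hackbusch~\cite{BH} compress inverses of linear elliptic operators with rough
coefficients. The regularity estimate that we need is one of Krylov-Safonov
type~\cite{KS}, with constants independent of $d$. We prove it with the
parabolic contact map~\cite{Tso}, the Gaussian Jacobian inequality used in
mass transport~\cite{CE}, and an iteration on the opening of paraboloids in
the spirit of~\cite{Lin,Mooney}. The regression step is the low degree Hermite
algorithm of learning theory, see~\cite{KOS}.

Section~\ref{sec-time} treats the time discretization and discusses (A1).
Section~\ref{sec-forget} compares controlled and uncontrolled chains. The
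algorithm and its complexity are in Section~\ref{sec-algo}, and
Section~\ref{sec-illust} applies them to the uncertain correlation model.

\section{The probabilistic time discretization}\label{sec-time}

\subsection{General description}

Let $h=1/n$, and let $Z$ denote a standard normal vector of $\R^d$. We use the
monotone Euler scheme $v^h(1,\cdot)=\psi$,
$v^h(t,\cdot)=T_{t,h}(v^h(t+h,\cdot))$, where
\[
T_{t,h}(\phi)(x)=\max_{m\in\M}\big\{h\ell^m(t,x)+
\E\,\phi\big(x+hf^m(t,x)+\sqrt h\,\sigma^m(t,x)Z\big)\big\}\enspace .
\]
The following rate goes back to Krylov~\cite{Krylov}. We give the proof
because we need the constant to be polynomial in the dimension and in the
Lipschitz constants. We use the dynamic programming principle, and the fact
that $v$ does not depend on the filtered probability space,
see~\cite[Chapter IV]{FS}.

\begin{proposition}\label{prop-time}
There is an absolute integer constant $c$ with the following property. Assume
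{\rm(A1)} and {\rm(A2)}, with an integer $\Lambda\geq\max(2,d,\kappa)$. If
$\Lambda^2$ divides $n$, then
$\|v(0,\cdot)-v^h(0,\cdot)\|_\infty\leq\Lambda^ch^{1/6}$.
\end{proposition}
\begin{proof}
Cut $[0,1]$ into blocks of length $\Lambda^{-2}$. Below, $C$ denotes various
absolute constants.

We first bound the Lipschitz constant of $v$ at the ends of the blocks, using
a coupling by change of measure (compare with~\cite{Wang}). Fix a block
$[t,t']$ and a control $\mu$. Let $\xi$ start from $x$, and let $\xi'$ start
from $x'$ with the same $\mu$ and $W$ and the additional drift
$3\Lambda^2(\xi-\xi')$. It\^o's formula gives
$\E|\xi_s-\xi'_s|^2\leq e^{-3\Lambda^2(s-t)}|x-x'|^2$. Hence
$\vartheta_s=3\Lambda^2\sigma^{\mu_s}(s,\xi'_s)^{-1}(\xi_s-\xi'_s)$ satisfies
$\E\int_t^{t'}|\vartheta_s|^2ds\leq3\kappa\Lambda^2|x-x'|^2$. Since $f^m$ and
$\sigma^m$ are bounded, $\vartheta$ has Gaussian tails and Girsanov's theorem
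applies. So $\xi'$ is an ordinary controlled process under a new probability.
By Pinsker's inequality, the change of probability modifies the expectation of
a variable bounded by $2$ by at most $2\sqrt{3\kappa}\Lambda|x-x'|$. Taking
the supremum over $\mu$, we get
\[
\Lip v(t,\cdot)\leq\tfrac12\Lip v(t',\cdot)+1+4\sqrt\kappa\Lambda\enspace .
\]
Thus $\Lip v(t,\cdot)\leq\Lambda':=10\sqrt\kappa\Lambda$ at the ends of all
blocks.

Now fix a block, made of $N$ steps, and let $\phi$ be the value of $v$ at its
right end. Let $(\Ro_j)_{0\leq j<N}$ be either the exact dynamic programming
operators of these steps or the Euler operators, and let $(\Ro'_j)$ be the
other family. If the derivatives of orders $1$ to $3$ of $\varphi$ are bounded
by $A\geq1$, then It\^o's and Taylor's formulas show that both $\Ro_j\varphi$
and $\Ro'_j\varphi$ are within $\Lambda^CAh^{3/2}$ of
$\varphi+h\Ha(t_j,\cdot,D\varphi,D^2\varphi)$, where $t_j$ is the initial time
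of the step.

Let $0<\delta\leq1$. Define $\Ro_j^\delta$ as $\Ro_j$, with an additional
control $e$, $|e|\leq\delta$, and with the data evaluated at $x+e$. Put
$u_j=\Ro^\delta_j\cdots\Ro^\delta_{N-1}\phi$. As the block has length
$\Lambda^{-2}$, Gronwall's lemma gives
\[
\Lip u_j\leq C\Lambda',\qquad
u_0\leq\Ro_0\cdots\Ro_{N-1}\phi+C\Lambda'\delta\enspace .
\]
For $|e|\leq\delta$ we have $\Ro_j(u_{j+1}(\cdot-e))\leq u_j(\cdot-e)$. Let
$\bar u_j$ be the convolution of $u_j$ with a product of one-dimensional
mollifiers of radius $\delta/\sqrt d$. Since $\Ro_j$ is convex,
$\Ro_j\bar u_{j+1}\leq\bar u_j$. The derivatives of orders $1$ to $3$ of
$\bar u_j$ are bounded by $\Lambda^C\delta^{-2}$, so
$\Ro'_j\bar u_{j+1}\leq\bar u_j+\Lambda^C\delta^{-2}h^{3/2}$. By induction,
\[
\Ro'_0\cdots\Ro'_{N-1}\phi\leq\Ro_0\cdots\Ro_{N-1}\phi
+\Lambda^C(\delta+h^{1/2}\delta^{-2})\enspace .
\]
Take $\delta=h^{1/6}$, and use both choices of $(\Ro_j)$. The Euler operators
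are nonexpansive in the sup-norm, so the errors of the $\Lambda^2$ blocks add
up.
\end{proof}

\subsection{Comparison with the trace and ellipticity constraints}
\label{sec-comp}

In~\cite[Theorem 3.3]{AF17}, the simulated diffusion has coefficients
$\underline f,\underline\sigma$, and it is assumed that
\[
a^m=\underline\sigma\,(I+\Sigma^m(\Sigma^m)\tp)\,\underline\sigma\tp,\quad
\tr(\Sigma^m(\Sigma^m)\tp)\leq\bar a,\quad
f^m-\underline f=\underline\sigma\,\Sigma^mg^m,\quad|g^m|\leq\bar g\enspace .
\]
The critical constraint of~\cite{FTW} is $\bar a\leq2$. Suppose that
$\underline f$ and $\underline\sigma$ depend neither on $x$ nor on $m$. In the
variable $\underline\sigma^{-1}(x-t\underline f)$, the dynamics then satisfies
(A1) with $\kappa=\max(1,\bar a,\bar g\sqrt{\bar a})$. Assumption (A1) is
weaker: it allows $a^m=(1+\kappa/\sqrt d)I$, for which
$\bar a=\kappa\sqrt d$.

The following elementary example shows that the Frobenius norm cannot be
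replaced by the operator norm, even for constant coefficients.

\begin{proposition}\label{prop-lower}
Let $k\geq2$ be even and $d=64k^4$. There are $k$ constant matrices
$I\leq a^m\leq2I$ with the following property, for $f^m=0$ and $\ell^m=0$. A
randomized algorithm which computes $v(0,0)$ with mean error at most $1/20$
for all $1$-Lipschitz $\psi:\R^d\to[0,1]$ uses, for some $\psi$, at least
$\frac35\binom k{k/2}$ evaluations of $\psi$ on average.
\end{proposition}
\begin{proof}
Split the coordinates into $k$ groups of size $64k^3$. Let $a^m$ be $2I$ on
the $m$th group and $I$ elsewhere, and let $y_m(x)$ be the mean of the $x_i^2$
over this group. For a set $S$ of $k/2$ controls, put
$y^S_m=1+\frac2k1_{m\in S}$ and
\[
\psi_S(x)=\min\big(1,(2-2k\|y(x)-y^S\|_\infty)^+\big)\enspace .
\]
These functions are $1$-Lipschitz, and the sets $\{\psi_S>0\}$ are disjoint.
If each $m\in S$ is used during a time $2/k$, then $y_m(\xi_1)$ has mean
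$y^S_m$ and variance at most $1/(8k^3)$. By Chebyshev's inequality,
$\psi_S(\xi_1)=1$ with probability at least $1/2$. So $v(0,0)\geq1/2$ for
$\psi_S$, whereas $v=0$ for $\psi=0$. The error is less than $1/4$ with
probability at least $4/5$. Hence, when run on $\psi=0$, the algorithm must
visit each set $\{\psi_S>0\}$ with probability at least $3/5$.
\end{proof}

\section{A dimension free comparison of controlled and uncontrolled chains}
\label{sec-forget}

From now on, time is measured in units of $h$ and space in units of $\sqrt h$.
We call a Markov kernel $\Pi$ on $\R^d$ \emph{admissible} if $\Pi(x,\cdot)$ is
a finite mixture of normal laws with means $x+\beta$ and covariances $a$,
where
\[
|\beta|\leq\kappa/\sqrt n,\qquad a\in\A_\kappa\enspace .
\]
The weights, $\beta$ and $a$ may be arbitrary Borel functions of $x$. An
\emph{$N$-step kernel} is a product of $N\leq n$ admissible kernels. The
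uncontrolled kernel $P\phi(x)=\E\,\phi(x+Z)$ is admissible.

\begin{theorem}\label{th-forget}
There is an integer $b\geq2$, depending only on $\kappa$, with the following
property. If $q\geq1$ and $bq\leq n$, if $A$ is a $q$-step kernel and if $A'$
is a $(b-1)q$-step kernel, then for all bounded Borel $\phi$,
\[
\|(A-P^q)A'\phi\|_\infty\leq\tfrac14\|\phi\|_\infty\enspace .
\]
\end{theorem}

To prove it, we embed a chain with admissible kernels in an It\^o process. At
time $j$, we draw $(\beta,a)$ from the mixture, and we let
$dX_t=\beta\,dt+a^{1/2}dW_t$ on $[j,j+1]$. Then $X_N=X_0+W_N+Y_N$, where, for
$N\leq n$ and $u\geq0$,
\begin{equation}\label{shift}
\E|Y_N|^2\leq4\kappa^2N,\qquad
\PP\big(|Y_N|>(1+u)\kappa\sqrt N\big)\leq2e^{-u^2/2}\enspace .
\end{equation}
Indeed, the drift contributes at most $\kappa\sqrt N$ to $Y_N$. The rest is
the martingale $M=\int(a^{1/2}-I)dW$, with $\|a^{1/2}-I\|_F\leq\kappa$. The
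Hessian of $\cosh(\lambda|y|)$ is at most $\lambda^2\cosh(\lambda|y|)I$, so
$\E\cosh(\lambda|M_N|)\leq e^{\lambda^2\kappa^2N/2}$. This gives the tail
bound, as in~\cite{Pinelis}.

\begin{lemma}\label{lem-matrix}
Let $a\in\A_\kappa$ and let $G\geq-I$ be symmetric. Then
\[
\log\det(I+G)-\tr(aG)\leq
\min\Big(\kappa\|G\|_F,\ 2\kappa^3-\frac{\|G\|_F-1}{8\kappa}\Big)\enspace .
\]
\end{lemma}
\begin{proof}
The first bound follows from $\log\det(I+G)\leq\tr G$. For the second, we may
assume that $G$ is diagonal with entries $g_i>-1$. The diagonal entries of $a$
satisfy $a_i\geq1/\kappa$ and $\sum(a_i-1)^2\leq\kappa^2$. With
$\theta=1/(2\kappa)$, the left hand side equals
\[
\sum_i\big((1-\theta)\log(1+g_i)-(a_i-\theta)g_i\big)
-\theta\sum_i\big(g_i-\log(1+g_i)\big)\enspace .
\]
For $y>0$ we have $\log(1+g)-yg\leq y-1-\log y\leq(y-1)^2/y$. So the first sum
is at most $\sum(a_i-1)^2/(a_i-\theta)\leq2\kappa^3$. The second sum is at
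least $\frac14\sum\min(g_i^2,|g_i|)\geq\frac14(\|G\|_F-1)$.
\end{proof}

The next lemma says that a controlled process cannot avoid a set in which the
Brownian motion spends much of its time. We set
\[
L=88\kappa^2,\qquad R=L+48\kappa^4,\qquad\alpha=(1+2e^{2\kappa R})^{-1}\enspace .
\]

\begin{lemma}\label{lem-occ}
Let $dX_t=\beta_tdt+a_t^{1/2}dW_t$ on $[0,e^L]$, with $|X_0|\leq1$ and with
progressively measurable coefficients such that $a_t\in\A_\kappa$ and
$|\beta_t|\leq\kappa e^{-L/2}$. Then, for every Borel function $g$ with values
in $[0,1]$,
\[
\frac1L\int_1^{e^L}\E\,g(t,W_t)\frac{dt}t\leq\frac14+
\Big(R\int_1^{e^L}\E\,g(t,X_t)\frac{dt}t\Big)^\alpha\enspace .
\]
\end{lemma}
\begin{proof}
By density in $L^1$ of the sum of the two occupation measures, we may assume
that $g$ is smooth with compact support. Let $\delta>0$ be any upper bound of
the integral on the right. Consider on $[1,e^L]\times\R^d$ the equation
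\[
\partial_tw+\min_{a\in\A_\kappa,\,|\beta|\leq\kappa e^{-L/2}}
\Big\{\frac12\tr(aD^2w)+\beta\cdot Dw\Big\}+\frac gt=0,\qquad w(e^L,\cdot)=0\enspace .
\]
A uniformly parabolic Bellman equation with a compact control set, and with
smooth data that are bounded together with their derivatives, has a solution
of class $C^{1,2}_b$, which is the value function of the associated control
problem (Krylov's theorem, see~\cite[Theorem IV.4.2]{FS}). We use this
regularity only qualitatively. We have $w\geq0$, and It\^o's formula gives
$\E\,w(1,X_1)\leq\delta$.

For $\tau\in[0,L]$, put $\omega(\tau,z)=w(e^\tau,e^{\tau/2}z)$ and
$\tilde g(\tau,z)=g(e^\tau,e^{\tau/2}z)$. At each point there is
$a\in\A_\kappa$ such that
\begin{equation}\label{super}
2\partial_\tau\omega-z\cdot D\omega\leq
-\tr(aD^2\omega)+2\kappa|D\omega|-2\tilde g\enspace .
\end{equation}
Let $\nu$ be the product of the uniform probability on $[0,L]$ and the
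standard normal law. We have to bound $\int\tilde g\,d\nu$.

\emph{Contact points.} For $0<\lambda\leq1/\delta$, let
\[
u(\tau,y)=\tau+\min_z\{2\lambda\omega(\tau,z)+|z-y|^2\}\enspace .
\]
As $\omega$ is bounded, the minimum is attained within a bounded distance of
$y$, and $u$ is locally Lipschitz. Taking $y=W_1$ and $z=X_1$, we get
\[
\E\,u(0,Z)\leq2\lambda\delta+(1+2\kappa)^2\leq11\kappa^2=L/8\enspace .
\]
Since $u(L,y)\geq L$, integrating the derivative of $\min(u,L)$ gives
\begin{equation}\label{sweep}
L-u(0,y)\leq\int_0^L(\partial_\tau u)^+1_{u\leq L}\,d\tau\enspace .
\end{equation}
Write $p=\lambda D\omega$ and $G=\lambda D^2\omega$. At a minimizer $z$, we
have $y=z+p$ and $G\geq-I$, and
$\partial_\tau u(\tau,y)=1+2\lambda\partial_\tau\omega(\tau,z)$ whenever the
left hand side exists. If moreover $u\leq L$, then $(\tau,z)$ belongs to
\[
E=\{G\geq-I,\ 2\lambda\omega+|p|^2\leq L\}\enspace .
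\]
Integrate~\eqref{sweep} with respect to the normal law of $y$, and apply for
each $\tau$ the area formula to the $C^1$ map $z\mapsto z+p$. We obtain
\begin{equation}\label{area}
\frac78\leq\int_E\Xi\,d\nu,\qquad
\Xi:=(1+2\lambda\partial_\tau\omega)^+\det(I+G)\,e^{-z\cdot p-|p|^2/2}\enspace .
\end{equation}

\emph{Bounds on $\Xi$.} From $(1+s)^+\leq e^s$ and~\eqref{super}, we get on $E$
\[
\log\Xi\leq\log\det(I+G)-\tr(aG)+2\kappa|p|-|p|^2/2-2\lambda\tilde g\enspace .
\]
Let $\Theta=\omega+|D\omega|+\|D^2\omega\|_F+\tilde g$, which does not depend
on $\lambda$. By Lemma~\ref{lem-matrix},
\[
\log\Xi\leq\min\Big(2\kappa\lambda\Theta,\
5\kappa^3-\frac{\|G\|_F+\lambda\til g}{8\kappa}\Big)\quad\text{on }E\enspace .
\]
On $E$ we also have $\lambda\omega+|p|\leq L$. So $\lambda\Theta>R$ implies
$\|G\|_F+\lambda\tilde g>48\kappa^4$, hence $\Xi\leq1/2$. If
$\lambda\Theta\leq R$, then $\Xi\leq1+e^{2\kappa R}\lambda\Theta/R$ by
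convexity. Therefore~\eqref{area} yields
\begin{equation}\label{tail}
\nu(\lambda\Theta>R)\leq\frac14+
2e^{2\kappa R}\int_{\{\lambda\Theta\leq R\}}\frac{\lambda\Theta}R\,d\nu\enspace .
\end{equation}

\emph{Integration in $\lambda$.} The function
$F(\lambda)=\int\min(1,\lambda\Theta/R)\,d\nu$ is concave, and the integral
in~\eqref{tail} equals $\lambda F'(\lambda)$ for almost every $\lambda$. Thus
$F\leq1/4+\lambda F'/\alpha$, which means that $\lambda^{-\alpha}(F-1/4)$ is
nondecreasing on $(0,1/\delta]$. If $R\delta\leq1$, we deduce from $F\leq1$
that
\[
\int\tilde g\,d\nu\leq F(R)\leq\frac14+(R\delta)^\alpha\enspace .
\]
If $R\delta>1$, this bound is trivial.
\end{proof}

\begin{lemma}\label{lem-osc}
There is $\delta_0\in(0,1)$, depending only on $\kappa$, such that
$|\Pi\phi(x)-\Pi\phi(x')|\leq1-\delta_0$ whenever $\Pi$ is an $N$-step kernel,
$0\leq\phi\leq1$ and $e^L|x-x'|^2\leq N$.
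\end{lemma}
\begin{proof}
Write $\Pi=\Pi_0\cdots\Pi_{N-1}$ and $w_j=\Pi_j\cdots\Pi_{N-1}\phi$, with
$w_N=\phi$. For $j-1\leq t<j$, let $g(t,y)=1$ if
$\E\,w_j(y+\sqrt{j-t}\,Z)\geq1/2$, and $g(t,y)=0$ otherwise.

Let $X$ be the embedded chain started from $x$. Given its past at time $t$,
the law $Q$ of $X_j$ is normal, with mean $X_t+(j-t)\beta$ and covariance
$(j-t)a$. Let $Q_0$ be the normal law with mean $X_t$ and covariance $(j-t)I$.
Its entropy relative to $Q$ is
\[
\tfrac12\big(\tr a^{-1}-d+\log\det a+(j-t)\beta\cdot a^{-1}\beta\big)
\leq\kappa^3\enspace,
\]
because $1/s-1+\log s\leq(s-1)^2/s$. The entropy inequality gives
\[
4\kappa^3\int w_j\,dQ_0\leq\kappa^3+\log\int e^{4\kappa^3w_j}dQ
\leq\kappa^3+e^{4\kappa^3}\int w_j\,dQ\enspace .
\]
So $g(t,X_t)\leq e^{4\kappa^3}\int w_j\,dQ$, and
$\E\,g(t,X_t)\leq e^{4\kappa^3}w_0(x)$. The same argument applies to $1-w_j$
and to the chain $X'$ started from $x'$, and gives
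$\E(1-g)(t,X'_t)\leq e^{4\kappa^3}(1-w_0(x'))$.

With $r^2=Ne^{-L}$, both $(X_{r^2t}-x)/r$ and $(X'_{r^2t}-x)/r$ satisfy the
assumptions of Lemma~\ref{lem-occ}, since $N\leq n$. Apply it to the rescaled
versions of $g$ and $1-g$ respectively. The left hand sides add up to $1$, so
\[
\frac12\leq(RLe^{4\kappa^3})^\alpha
\big(w_0(x)^\alpha+(1-w_0(x'))^\alpha\big)\enspace .
\]
Hence $w_0(x)+1-w_0(x')\geq\delta_0:=4^{-1/\alpha}e^{-4\kappa^3}/(RL)$. The
roles of $x$ and $x'$ can be exchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-forget}]
Let $\Omega(r,N)$ be the supremum of $|\Pi\phi(x)-\Pi\phi(x')|$ over $N$-step
kernels $\Pi$, functions $0\leq\phi\leq1$ and points with $|x-x'|\leq r$. It
is at most $1$ and is nonincreasing in $N$. We claim that for $0<\eta<1/2$
there is $C\geq1$, depending only on $\kappa$ and $\eta$, such that
\begin{equation}\label{iter}
\Omega(r,N+N')\leq(1-\delta_0)\,\Omega(Cr,N')+4\eta
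\end{equation}
when $r\geq1$, $N=\lceil e^Lr^2\rceil$ and $N+N'\leq n$.

Let $\Pi$ and $\Pi'$ have $N$ and $N'$ steps. Put $w=\Pi'\phi$ and
$\pi=\frac12(\Pi(x,\cdot)+\Pi(x',\cdot))$. By~\eqref{shift}, $\pi$ is the law
of $x+W_N+Y$ for some $Y$ with $\E|Y|^2\leq9\kappa^2N$. If $\pi(S)\geq\eta$,
then $x+W_N$ lies within distance $3\kappa\sqrt{2N/\eta}$ of $S$ with
probability at least $\eta/2$. By Gaussian concentration, two sets of standard
normal measure at least $\eta/2$ are at distance at most
$2\sqrt{2\log(2/\eta)}$, in every dimension. So two sets of $\pi$-measure at
least $\eta$ are at distance less than $Cr$.

Let $u_-\leq u_+$ be quantiles of $w$ under $\pi$, of orders $\eta$ and
$1-\eta$. Considering the sets $\{w\leq u_-\}$ and $\{w\geq u_+\}$, we get
$u_+-u_-\leq\Omega(Cr,N')$. Truncating $w$ to $[u_-,u_+]$ changes
$\Pi w(x)-\Pi w(x')$ by at most $4\eta$. Lemma~\ref{lem-osc}, applied to the
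truncated function, gives~\eqref{iter}.

Take $\eta=\delta_0/128$, and iterate~\eqref{iter} $k$ times, where
$(1-\delta_0)^k\leq1/32$. We obtain $C'$, depending only on $\kappa$, such
that $\Omega(r,N)\leq1/16$ when $r\geq1$ and $C'r^2\leq N\leq n$. Choose
$b\geq2+64\kappa^2C'$ and $r=8\kappa\sqrt q$. If $\|\phi\|_\infty\leq1$ and
$w=A'\phi$, then~\eqref{shift} gives
\begin{align*}
|(A-P^q)w(x)|&\leq\E\,|w(x+W_q+Y_q)-w(x+W_q)|\\
&\leq2\,\Omega(r,(b-1)q)+2\,\PP(|Y_q|>r)\leq\tfrac18+\tfrac18\enspace .\qedhere
\end{align*}
\end{proof}

\section{The recursive probabilistic method}\label{sec-algo}

In our units, the Euler operator at time $j$ is
\[
T_j\phi=\max_{m\in\M}\{c_j^m+\Pi_j^m\phi\}\enspace,
\]
where $c_j^m(x)=h\ell^m(jh,\sqrt hx)$, and $\Pi^m_j(x,\cdot)$ is the normal
law with mean $x+\sqrt hf^m(jh,\sqrt hx)$ and covariance $a^m(jh,\sqrt hx)$.
Under (A1), $|c^m_j|\leq1/n$ and $\Pi^m_j$ is admissible. For bounded Borel
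$\phi$ and $\phi'$, the difference $T_j\phi-T_j\phi'$ lies pointwise between
the smallest and the largest of the $\Pi^m_j(\phi-\phi')$. Hence there is an
admissible kernel $\Pi$, depending on $\phi$ and $\phi'$, such that
\begin{equation}\label{linear}
T_j\phi-T_j\phi'=\Pi(\phi-\phi')\enspace .
\end{equation}

A \emph{task} $(s,t,\varphi)$ consists of integers $0\leq s<t\leq n$ and of a
list of Borel rewards $\varphi=(\varphi_j)_{s<j\leq t}$. Its value functions
are given by
\[
V_t=0,\qquad V_j=T_j(\varphi_{j+1}+V_{j+1}),\quad s\leq j<t\enspace .
\]
The task has \emph{size} at most $B$ if
$1+\sum_j\|\varphi_j\|_\infty\leq B$, and then $|V_j|\leq B$. When a list is
used on a smaller interval, the entries outside this interval are ignored.

We begin with the regression step. The sample comes from the uncontrolled
process, but the result will be used along controlled ones. In view
of~\eqref{shift}, we therefore measure the error uniformly on balls around a
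normal vector. Let $(H_\gamma)_{\gamma\in\mathbb N^d}$ be the orthonormal
Hermite polynomials, where $H_\gamma$ has degree $|\gamma|$, and let
$U_\rho F(z)=\E\,F(\rho z+\sqrt{1-\rho^2}\,Z)$. Recall that
$U_\rho H_\gamma=\rho^{|\gamma|}H_\gamma$. For an integer $K\geq1$, put
\begin{equation}\label{param}
J=\lceil(128\kappa b)^2K^3\rceil,\qquad\Nrg=(8d)^J,\qquad
\|\phi\|_*=\E\sup_{|y|\leq4\kappa\sqrt K}|\phi(Z+y)|\enspace .
\end{equation}

\begin{lemma}\label{lem-reg}
Let $(Z_l,F_l)_{1\leq l\leq\Nrg}$ be independent and identically distributed,
with $Z_l$ standard normal and $|F_l|\leq1$. Let
$\tilde F(z)=\E[F_1\mid Z_1=z]$. If $0\leq\rho\leq e^{-1/(16bK)}$, then the
polynomial
\begin{equation}\label{reg}
\hat p(z)=\sum_{|\gamma|\leq J}\rho^{|\gamma|}
\Big(\frac1{\Nrg}\sum_{l=1}^{\Nrg}F_lH_\gamma(Z_l)\Big)H_\gamma(z)
\end{equation}
satisfies $\E\,\|\hat p-U_\rho\tilde F\|_*\leq2e^{-30K}$.
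\end{lemma}
\begin{proof}
Put $r=4\kappa\sqrt K$ and $\theta=1/(16bK)$, so that $J\geq(2r/\theta)^2$. A
polynomial $\phi$ of degree at most $j$ satisfies
$\E\|D^k\phi(Z)\|_F^2\leq j^k\,\E\,\phi(Z)^2$, as one sees on its Hermite
expansion. Taylor's formula then gives
\begin{equation}\label{taylor}
\|\phi\|_*\leq e^{r\sqrt j}\,(\E\,\phi(Z)^2)^{1/2}\enspace .
\end{equation}
The mean $\bar p$ of $\hat p$ is the Hermite series of the continuous function
$U_\rho\tilde F$, truncated at degree $J$. For $j\geq J$ we have
$r\sqrt j\leq\theta j/2$, and $\theta J/2\geq32K/\theta$. So
\[
\|\bar p-U_\rho\tilde F\|_*\leq\sum_{j>J}e^{r\sqrt j-\theta j}
\leq\frac2\theta e^{-\theta J/2}\leq e^{-30K}\enspace .
\]
There are at most $(2d)^J$ coefficients in~\eqref{reg}, each of variance at
most $1/\Nrg$. By~\eqref{taylor},
$\E\|\hat p-\bar p\|_*\leq e^{\theta J/2}2^{-J}\leq e^{-J/2}\leq e^{-30K}$.
\end{proof}

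\noindent\hrulefill
\begin{algorithm}\label{algo}\

\noindent\emph{Input:} A task $(s,t,\varphi)$, a bound $B$ on its size, a
point $x\in\R^d$ and an integer $K\geq1$. Put $N=t-s$.

\noindent\emph{Output:} An estimate of $V_s(x)$, lying in $[-B,B]$.

\noindent$\bullet$ \emph{Short horizon.} If $N<4bK$, use nested simulation
with $\Nmc=(2^KN\#\M)^2$. That is, return $\hat V_s(x)$, where $\hat V_t=0$
and
\[
\hat V_j(y)=\max_{m\in\M}\Big\{c^m_j(y)+\frac1{\Nmc}\sum_{l=1}^{\Nmc}
(\varphi_{j+1}+\hat V_{j+1})(y_{m,l})\Big\}\enspace .
\]
Each evaluation uses new independent samples $y_{m,l}$ of $\Pi^m_j(y,\cdot)$.

\noindent$\bullet$ \emph{Initialization.} Otherwise, let $J$ and $\Nrg$ be as
in~\eqref{param}, and put
\[
q=\lfloor N/(4bK)\rfloor,\qquad
t_i=s+\lceil N/4\rceil+(K-i)bq\quad(0\leq i\leq K)\enspace .
\]
Let $\varphi^0$ be the restriction of $\varphi$ to $(s,t_0]$.

\noindent$\bullet$ \emph{Corrections.} For $i=1,\dots,K$, with $t_i'=t_i+q$:

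(1) Draw independent standard normal vectors $Z_l$, $1\leq l\leq\Nrg$, and
put $y_l=x+\sqrt{t_i'-s}\,Z_l$.

(2) At each point $y_l$, call the algorithm on the two tasks
$(t_i',t,\varphi)$ and $(t_i',t_0,\varphi^{i-1})$, with parameters $(4B,K+5)$
and new randomness. Let $F_l$ be the first output minus the second.

(3) Compute $\hat p_i$ by~\eqref{reg}, with $\rho^2=(t_i-s)/(t_i'-s)$. Let
$p_i(y)$ be the truncation of $\hat p_i((y-x)/\sqrt{t_i-s})$ to
$[-2^{1-i}B,2^{1-i}B]$. Form $\varphi^i$ by adding $p_i$ to the entry of
$\varphi^{i-1}$ at time $t_i$.

\noindent$\bullet$ \emph{Final step.} Call the algorithm on
$(s,t_0,\varphi^K)$ at $x$, with parameters $(4B,K+5)$. Return the result,
truncated to $[-B,B]$.
\end{algorithm}
\noindent\hrulefill

\smallskip
The functions $p_i$ are stored through their coefficients, so evaluating them
needs no further recursive call. This is why the costs of the two parts of the
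horizon are added, up to the factor $K\Nrg$, instead of being multiplied.

\begin{theorem}\label{th-scheme}
Assume {\rm(A1)}. Algorithm~\ref{algo} terminates, and its output $\hat V$
satisfies
\begin{equation}\label{error}
\E\,|\hat V-V_s(x)|\leq2^{1-K}B\enspace .
\end{equation}
For $0<\eps\leq1/2$, it computes $v^h(0,\cdot)$ at any given point, with mean
error at most $\eps$, in at most $(2d\,\#\M)^{C\log^4(2n/\eps)}$ operations,
where $C$ depends only on $\kappa$.
\end{theorem}
\begin{proof}
We prove~\eqref{error} by induction on $N$, for all tasks, points and
parameters. If $N<4bK$, the sampled terms are bounded by $B$. Each time step
then adds at most $\#\M\,B/\sqrt{\Nmc}$ to
$\sup_y\E|\hat V_j(y)-V_j(y)|$, and the total is at most $2^{-K}B$.

Let $N\geq4bK$. Then $N/8\leq bKq\leq N/4$ and $t_i<t_i'<t_{i-1}$, and all
recursive calls have a length between $1$ and $3N/4$. Since
$\sum_i\|p_i\|_\infty\leq2B$, their tasks have size at most $4B$. By
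induction, their mean errors are at most $\eps':=2^{-K}B/4$.

\emph{The error equation.} Let $V^i_j$ be the value functions of the task
$(s,t_0,\varphi^i)$. Define
\[
w_i=(\varphi_{t_i}+V_{t_i})-(\varphi^i_{t_i}+V^i_{t_i}),\qquad
B_i=2^{-i}B,\qquad e_i=(|w_i|-B_i)^+\enspace .
\]
We have $w_0=V_{t_0}$, so $e_0=0$. For $i\geq1$, we have
$w_i=V_{t_i}-V^{i-1}_{t_i}-p_i$. The lists $\varphi$ and $\varphi^{i-1}$
coincide strictly before $t_{i-1}$. By~\eqref{linear}, there are thus a
$q$-step kernel $A$ and a $(b-1)q$-step kernel $A'$ such that
\[
V_{t_i'}-V^{i-1}_{t_i'}=A'w_{i-1},\qquad w_i=AA'w_{i-1}-p_i\enspace .
\]

\emph{One correction.} We condition on $p_1,\dots,p_{i-1}$. The pairs
$(Z_l,F_l)$ are then independent and identically distributed, with
$|F_l|\leq8B$. Let $\Phi(y)$ be the mean of $F_l$ when $y_l=y$. By induction,
$\|\Phi-A'w_{i-1}\|_\infty\leq2\eps'$. Put
\[
\zeta_i(y)=\min\Big(2B,\
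\big|\hat p_i\big((y-x)/\sqrt{t_i-s}\big)-P^q\Phi(y)\big|\Big)\enspace .
\]
Let $\bar w$ be the truncation of $w_{i-1}$ to $[-B_{i-1},B_{i-1}]$, so that
$|w_{i-1}-\bar w|=e_{i-1}$. The function $P^qA'\bar w$ takes its values in this
interval, which is the one used to define $p_i$. Therefore
\[
|p_i-P^qA'\bar w|\leq\zeta_i+2\eps'+P^qA'e_{i-1}\enspace .
\]
By Theorem~\ref{th-forget}, $|(A-P^q)A'\bar w|\leq B_{i-1}/4$. As
$2\eps'\leq B_{i-1}/4$, we obtain the pointwise inequality
\begin{equation}\label{excess}
e_i\leq AA'e_{i-1}+P^qA'e_{i-1}+\zeta_i\enspace .
\end{equation}

\emph{Accumulation of the corrections.} For $\phi\geq0$, let $\No_i(\phi)$ be
the supremum of $\Pi\phi(x)$ over all $(t_i-s)$-step kernels $\Pi$. Since $P$
is admissible, \eqref{excess} gives
\[
\No_i(e_i)\leq2\,\No_{i-1}(e_{i-1})+\No_i(\zeta_i)\enspace .
\]
Let $\tilde F(z)=\Phi(x+\sqrt{t_i'-s}\,z)$. Then
$P^q\Phi(x+\sqrt{t_i-s}\,z)=U_\rho\tilde F(z)$. By~\eqref{shift} with
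$u=3\sqrt K$,
\[
\No_i(\zeta_i)\leq\eta_i:=\|\hat p_i-U_\rho\tilde F\|_*+4Be^{-9K/2}\enspace .
\]
We have $\rho^2\leq1-q/N\leq1-1/(8bK)$, so Lemma~\ref{lem-reg} applies to
$F_l/(8B)$. It gives
\[
\E\,\eta_i\leq16Be^{-30K}+4Be^{-9K/2}\leq4^{-K}B/2\enspace .
\]
Finally, \eqref{linear} shows that $V_s-V^K_s=\Pi w_K$ for a $(t_K-s)$-step
kernel $\Pi$. Hence
\[
|V_s(x)-V_s^K(x)|\leq B_K+\No_K(e_K)\leq2^{-K}B+\sum_{i=1}^K2^{K-i}\eta_i\enspace .
\]
The right hand side has mean at most $\frac32\,2^{-K}B$. The last call adds at
most $\eps'$, and the truncation cannot increase the error. This
proves~\eqref{error}.

\emph{Complexity.} To compute $v^h(0,x)$, we run the algorithm at $x/\sqrt h$,
with $s=0$, $t=n$, the single nonzero reward $\varphi_n=\psi(\sqrt h\,\cdot)$,
$B=2$ and $K=\lceil\log_2(4/\eps)\rceil$. The depth of the recursion is at
most $\log_{4/3}n$. So the depth and all the values of $K$ are bounded by some
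$\bar K=O(\log(2n/\eps))$, and all the degrees by some $\bar J=O(\bar K^3)$.
The number of calls is at most
\[
\big(2\bar K(8d)^{\bar J}+2\big)^{\bar K}\enspace .
\]
Besides $\psi$, a list contains at most $\bar K^2$ truncated polynomials, each
with at most $(2d)^{\bar J}$ coefficients. Apart from its recursive calls, a
call with a long horizon therefore takes $(2d)^{O(\bar J)}$ operations. A call
with a short horizon takes $(2^{\bar K}\#\M)^{O(\bar K)}(2d)^{O(\bar J)}$
operations. The total is $(2d\,\#\M)^{O(\bar K^4)}$, and all the implied
constants depend only on $\kappa$.
\end{proof}

\begin{theorem}\label{th-main}
For every $\kappa\geq1$, there are a constant $C_\kappa$ and a randomized
algorithm with the following property. Assume {\rm(A1)} and {\rm(A2)}, with
$\Lambda\geq\max(2,d,\#\M,1/\eps)$. Given $x\in\R^d$ and $\Lambda$, the
algorithm returns $\hat v$ such that $\E\,|\hat v-v(0,x)|\leq\eps$, after at
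most $\exp(C_\kappa\log^5\Lambda)$ operations.
\end{theorem}
\begin{proof}
Up to a change of $C_\kappa$, we may assume that $\Lambda$ is an integer and
that $\Lambda\geq\kappa$. Take $n=\Lambda^{6c+12}$, with $c$ as in
Proposition~\ref{prop-time}. The discretization error is then at most
$\Lambda^{-2}\leq\eps/2$. Apply Theorem~\ref{th-scheme} with the precision
$1/(2\Lambda)$.
\end{proof}

\begin{remark}
Theorem~\ref{th-scheme} needs no continuity of the data. Its proof uses the
maximum over $m$ only through~\eqref{linear} and nonexpansiveness. It
therefore holds also for the Euler scheme of a zero-sum game, in which
$\M=\M_1\times\M_2$ and $\max_m$ is replaced by $\max_{m_1}\min_{m_2}$. We do
not claim Theorem~\ref{th-main} for games, because
Proposition~\ref{prop-time} uses convexity.
\end{remark}

\section{Application to the uncertain correlation model}\label{sec-illust}

The test problem of~\cite[Section 5]{AF17} is the superhedging of an option on
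$d$ stocks, with prices $S_{i,t}=S_{i,0}\exp(\sigma_iB_{i,t}-\sigma_i^2t/2)$.
The instantaneous correlation matrix of $B$ is only known to lie in the convex
hull of a finite set $\M$. The Hamiltonian is linear in this matrix, so $\M$
may be taken as the control set. Assume that, for some $c_1,c_2>0$,
\[
m\geq c_1I,\qquad\|m-m'\|_F\leq c_2\qquad\text{for all }m,m'\in\M\enspace .
\]
Fix $m_0\in\M$ and take $\xi=m_0^{-1/2}B$ as the state. It has no drift, and
its covariance matrices belong to $\A_\kappa$ with $\kappa=1+c_2/c_1$. Suppose
that the payoff is bounded by $1$ and is a $\Lambda$-Lipschitz function of the
terminal value of $B$, where $\Lambda\geq\max(2,d,\#\M,1/\eps)$. It is then
$\sqrt d\,\Lambda$-Lipschitz in $\xi$. By Theorem~\ref{th-main}, the
superhedging price can be computed with mean error $\eps$ at a cost of the
form~\eqref{cost}, with a constant depending only on $c_2/c_1$.

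For instance, the five stocks of~\cite{AF17}, with two uncertain correlations
equal to $\pm0.8$, give $\kappa=17$. This value is unchanged if any number of
independent stocks is added, and the payoff may couple all of them. The
assumption also allows every correlation to be uncertain, within a margin of
order $1/d$.

Our proof gives for $b$, and so for $C_\kappa$, an iterated exponential in
$\kappa$. The algorithm is therefore not practical as it stands, and we report
no numerical test. We do not know whether~\eqref{cost} can be improved to a
polynomial bound for every $\kappa$. Nor do we treat an uncontrolled diffusion
whose coefficients depend on the state or on the discrete control, which the
monotonicity theorem of~\cite{AF17} allows.

\end{document}
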